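# On Degeneracy and the Asymptotic Rate of Karmarkar's Algorithm with Line Search

Claude

*Autonomous unpublished manuscript*

## Introduction

Shub (1987) found the rate at which Karmarkar's (1984) algorithm, with a fixed step, approaches a nondegenerate optimum near the central trajectory. With $m$ equations and $n$ variables, each further digit costs at least a constant times $\sqrt{m(n-m)/n}$ steps. He closed by asking about the version whose step minimizes the potential function on the search line. We show that the worst asymptotic rate of this version is governed by degeneracy rather than by dimension.

Suppose that the constraints active at each optimal point fall into groups of at most $k$, with no linear dependence between different groups. We prove that from every interior starting point the rate is at most

$$1-\frac1{2k},$$

whatever $m$, $n$ and the data may be. On a nondegenerate problem $k=1$, and the bound improves to $1/(2+2\sqrt{m/n})$. We then construct, for all large $k$, problems with real data whose rate is at least $1-C/k$. So the worst asymptotic cost of a digit is $\Theta(k)$ steps. The number of steps before these rates set in depends on the data.

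We next take up Shub's Problem 2, on the number of steps needed to come within $\varepsilon$ of an optimal point. Its average over cost vectors is finite. On a nondegenerate polytope the average for the line search is less than $\log_2(1/\varepsilon)$ for small $\varepsilon$. On the simplex, for fixed small $\varepsilon$, the line search count is unbounded in dimension 3 and higher, but bounded in dimension 2. What remains of that problem is listed at the end.

For the line search, Anstreicher (1989) and McDiarmid (1990) showed that one step may reduce the potential by only a constant. Anstreicher (1991) gave examples that take $\Theta(\log(n/\varepsilon))$ steps, and Powell (1993) gave examples that take order $n$ steps at fixed accuracy. Asic *et al.* (1990) estimate the asymptotic decrease of the objective in Karmarkar's method. For affine scaling on degenerate problems, Tseng and Luo (1992) obtain rates of the form $1-\mathrm{const}/\sqrt n$, and Tsuchiya and Monteiro (1996) obtain superlinear convergence with specially chosen steps. We know of no earlier dimension-free rate for Karmarkar's line search on a general class of problems.

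## 1. The Asymptotics of the Line Search

Let $A$ be an $(m-1)\times n$ matrix of full row rank, with null space $V$, and let $e=(1,\dots,1)^T$. We minimize $c^Tx$ over

$$P=\{x\in V \mid e^Tx=1,\ x\ge0\}.$$

We assume that $P$ has a positive point, that the minimum is 0, and that $c^Tx$ is not constant on $P$. Put $d=n-m=\dim P$. The potential function is

$$f(x)=n\log c^Tx-\sum\log x_i .$$

For a positive $y\in V$ let $D=\operatorname{diag}(y)$ and $\sigma=c^Ty$. Let $\tau$ be the orthogonal projection of $Dc$ on $D^{-1}V$, and let $\eta=\tau-(\sigma/n)e$. Karmarkar's step leads from the ray of $y$ to the ray of $D(e-s\eta)$. The *fixed step* algorithm takes $s=\gamma/\|\eta\|$, and we always assume $0<\gamma\le 1/3$. The *line search* chooses $s$ to minimize $f$.

Karmarkar's inequality $\|\eta\|\ge\sigma/\sqrt{n(n-1)}$ shows that a fixed step lowers $f$ by at least $\gamma-\gamma^2/(2-2\gamma)\ge3\gamma/4$. The line search therefore lowers it by at least $1/4$.

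We use the familiar homogeneous form of the step (see Tsuchiya, 1991). Since $e-s\eta$ is proportional to $e-a\tau$ with $a=s/(1+s\sigma/n)$, we may take

$$y_i^+=y_i(1-z_i),\qquad z=a\tau,\qquad a>0. \tag{1}$$

The iterates in $P$ are $x^\nu=y^\nu/e^Ty^\nu$. Define $\theta$ by $\sigma^+=(1-\theta)\sigma$, and put $\kappa=\sigma^2/\|\tau\|^2\le n$. Since $e\in D^{-1}V$,

$$\sum z_i=a\sigma=\theta\kappa,\qquad \sum z_i^2=a(\sigma-\sigma^+)=\theta^2\kappa. \tag{2}$$

The vector $u=z/\theta$ does not depend on $a$, and it is not constant because $\eta\neq0$. The cost is positive at interior points, so $\max u_i\ge1$. With $t=\theta/(1-\theta)$, the change in $f$ is

$$-\sum\log\bigl(1+t(1-u_i)\bigr),$$

which is strictly convex in $t$ (cf. Bayer and Lagarias, 1991). If $\max u_i=1$, the search line ends at an optimal point, and we say that the orbit *stops* there. Otherwise the line search selects the unique $a>0$ for which all $z_i<1$ and

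$$\sum_{i=1}^n\frac1{1-z_i}=\frac n{1-\theta}. \tag{3}$$

The *rate* of an orbit is $\rho=\limsup(c^Tx^\nu)^{1/\nu}$. We put $\rho=0$ if the orbit stops.

**Definition.** For a set $N$ of indices let $V_N$ be the coordinate projection of $V$ in $\mathbb R^N$. A point $x\in P$ has *index at most $k$* if $N=\{i\mid x_i=0\}$ can be partitioned into groups $N_j$ of at most $k$ elements with $V_N=\bigoplus_jV_{N_j}$. A problem has index at most $k$ if all its optimal points do.

Index 1 means that the active constraints are linearly independent on $V$. For a vertex this is ordinary nondegeneracy.

**Theorem 1.** *Every line search orbit converges to an optimal point. If that point has index at most $k$, then*

$$\rho\le1-\frac1{2k}.$$

*If it has index 1, then $\rho\le 1/(2+2\sqrt{m/n})$.*

We need three lemmas. The first says that the line search goes at least half way to the boundary.

**Lemma 1.** *At a line search step that does not stop, $\beta=\max z_i$ and $\theta$ satisfy*

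$$\beta\ge\tfrac12\Bigl(1+\sqrt{1-\kappa/n}\Bigr),\qquad \theta>\frac1{1+\sqrt n}.$$

*Proof.* We have $(z-h)(z+h-1)=h(1-h)-z(1-z)$. Hence (2) and (3) give, for every real $h$,

$$\sum_i\frac{(z_i-h)^2(z_i+h-1)}{1-z_i}=\frac{\theta-h}{1-\theta}\bigl(nh(1-h)-\kappa\theta(1-\theta)\bigr).$$

Take $h=\theta$, so that the sum vanishes. If $\beta+\theta\le1$, then every term vanishes and every $z_i$ is $\theta$ or $1-\theta$. Since $\sum z_i(z_i-\theta)=0$, the vector $z$ would be constant, which it is not. So $\beta+\theta>1$. As $\theta\le\beta\le\theta\sqrt n$, we get $\beta>1/2$ and the bound on $\theta$.

Now take $h=1-\beta<\theta$. The sum is at most 0, so $n\beta(1-\beta)\le\kappa\theta(1-\theta)\le\kappa/4$. Q.E.D.

The next two lemmas concern an infinite orbit of either algorithm. Their constants may depend on the problem and the orbit. The argument for the first is that of Tseng and Luo (1992).

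**Lemma 2.** *The $y^\nu$ converge to a point $y^\infty\ne0$ with $c^Ty^\infty=0$, and $\|y^\nu-y^\infty\|=O(\sigma_\nu)$.*

*Proof.* The vector $(y-y^+)/(\sigma-\sigma^+)$ minimizes $\|D^{-1}w\|$ subject to $Aw=0$, $c^Tw=1$. Dikin's lemma (Vanderbei and Lagarias, 1990) says that for a fixed matrix $F$ of full row rank, $D^2F^T(FD^2F^T)^{-1}$ is bounded over all positive diagonal $D$. Thus $\|y-y^+\|\le\chi(\sigma-\sigma^+)$ for a constant $\chi$.

Summing shows that $y^\nu$ converges and that $\|y^\nu-y^\infty\|\le\chi\sigma_\nu$. The decrease of $f$ gives $\sigma_\nu/e^Ty^\nu\to0$. This excludes $y^\infty=0$ and gives $\sigma_\nu\to0$. Q.E.D.

In particular $\rho=\limsup\sigma_\nu^{1/\nu}$. Let $N$ be the zero set of $y^\infty$ and $B$ its complement. By Farkas' lemma we may add to $c$ a vector orthogonal to $V$ so that $c\ge0$. Then $c_B=0$.

Let $\hat z_B=0$, and let $\hat z_N$ be the projection of $aD_Nc_N$ on $D_N^{-1}V_N$. Comparison with such a homogeneous subproblem is the method of Tsuchiya (1991).

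**Lemma 3.** $z=\hat z+O(\sigma)$.

*Proof.* The vector $aDc-\hat z$ is orthogonal to $D^{-1}V$, so $z$ is the projection of $\hat z$ on $D^{-1}V$. Lift $D_N\hat z_N$ to $w\in V$ by a fixed linear map $V_N\to V$. Then $D^{-1}w$ agrees with $\hat z$ on $N$. On $B$ it is $O(\sigma)\|\hat z\|$, because $y_N=O(\sigma)$ and $y_B$ is bounded away from 0. Hence $\|z-\hat z\|=O(\sigma)\|\hat z\|$. Finally $\|z\|\le\sqrt n$ by (2). Q.E.D.

*Proof of Theorem 1.* We may assume that the orbit is infinite, and then Lemma 2 gives convergence. Let $s_j=\sum_{i\in N_j}c_iy_i$ be the cost of the $j$th group, and let $s_*=\max s_j$.

The projection defining $\hat z$ splits over the groups, and each scaled summand contains its vector of ones. As in (2),

$$\sum_{N_j}\hat z_i=as_j,\qquad a\sum_{N_j}c_iy_i\hat z_i=\|\hat z_{N_j}\|^2\ge\frac{(as_j)^2}k .$$

Since $c\geq0$, Lemma 3 gives

$$s_j^+\le s_j\bigl(1-as_j/k+o(1)\bigr).$$

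Projection does not increase length, so $\|\hat z_{N_j}\|\le as_j$. Therefore $as_*\ge\beta-o(1)$.

Since $\|z\|\geq 1/2$, Lemma 3 also gives $\kappa=(\sum z_i)^2/\sum z_i^2\le|N|+o(1)$. By Lemma 1, $as_*\ge\beta_0-o(1)$, where $\beta_0=(1+\sqrt{|B|/n})/2$. Consequently

$$\frac{s_*^+}{s_*}\le\max_{0\le h\le1}h\Bigl(1-\frac{\beta_0h}k\Bigr)+o(1).$$

The maximum is $1-\beta_0/k$ if $k\ge2$, and $1/(4\beta_0)$ if $k=1$. Both are less than $1-1/(2k)$. When $k=1$, the coordinates in $N$ are independent on $V$ and vanish at $y^\infty$, so $|N|\le d$ and $|B|\ge m$. As $s_*\le\sigma\le ns_*$, the theorem follows. Q.E.D.

## 2. Slow Orbits on Degenerate Problems

**Theorem 2.** *There is an absolute constant $C$ with the following property. For each $k\ge C$ there are two problems, each with real data, a unique optimum and index at most $k$, on which the line search orbit of $e/n$ satisfies, respectively,*

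(i) $\rho\ge1-C/k$;

(ii) $\rho\ge1-C(\log k)/k$, *with* $n\le k^2$.

Lemmas 1 and 2 give $\rho\le1-1/(1+\sqrt n)$ on every problem. So (ii) also determines, up to a factor $\log n$, the worst asymptotic cost of a digit with at most $n$ variables.

The orbit will repeat itself up to scale. Each large group of constraints acts as a *fuse*. It lingers near one facet, as the orbits of Megiddo and Shub (1989) do. At a prescribed step it crosses to the opposite facet, and so cuts the line search short. When all the fuses have fired, one long step resets them together.

*The problem.* Fix a large integer $L$ and integers $1\le l\le s$. Put

$$W=2^s,\qquad M=lW,\qquad H=L^3W,\qquad n=4^lLMH.$$

In this section the constants in $O(\cdot)$ and $\asymp$ are independent of $L,l,s$, and $X\approx Y$ means $X=(1+O(1/L))Y$. The variables are of three kinds.

1. There are $M$ fuses. Fuse $j$ has variables $p$ and $q$, and $H$ more variables constrained to equal $r=p+q$. Its cost is $b_jp+g_jr$, with $b_j,g_j>0$.
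2. There are two sets of $2^{-l}W$ *free* variables. They have cost 1 and do not occur in $Ay=0$.
3. The remaining variables have cost 0 and are constrained to be equal.

The optimum is unique and has index at most $H+2$. Since $V$ is a direct sum, (1) is computed separately in each summand. We have $z_i=0$ for the third kind and $z_i=ay_i$ for the second. For a fuse, with $E=p^2+q^2+r^2/H$,

$$z_p=ap\,\frac{bq^2+(b+g)r^2/H}E,\qquad z_q=aq\,\frac{gr^2/H-bp^2}E,\qquad z_r=\frac{ar}H\,\frac{bp^2+g(p^2+q^2)}E. \tag{4}$$

Indeed these satisfy the equations of the projection:

$$pz_p+qz_q=rz_r,\qquad \frac{z_p}p+\frac{Hz_r}r=a(b+g),\qquad \frac{z_q}q+\frac{Hz_r}r=ag.$$

When $g=O(b)$ and $r\le1$, it follows that

$$z_p\asymp abp\Bigl(\frac{q^2}{r^2}+\frac1H\Bigr),\qquad 0<z_r=O\Bigl(\frac{a(bp+g)}H\Bigr),\qquad -z_q\asymp abq\ \text{ if } q\le \frac r2. \tag{5}$$

*The parameters.* We prescribe $M+1$ multipliers $a_i$, and then adjust the data so that the line search selects them. Consider the box of $4M+3$ parameters

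$$T\in\Bigl[\frac n{2W},\frac nW\Bigr],\qquad \xi\in[\tfrac12,2],\qquad \zeta\in[\tfrac14,4],$$

$$\lambda_j\in[0.9,1.1],\qquad q_j\in[0,\tfrac12],\qquad \hat b_j\in[\tfrac12,3],\qquad \hat g_j\in[\tfrac12,2]\qquad(1\le j\le M).$$

Set $G_M=1$ and $G_{j-1}=(1+\lambda_jT/n)G_j$, and define

$$b_j=\hat b_j(G_{j-1}-G_j),\qquad g_j=\hat g_j/M,\qquad a_j=L^2W/G_j,\qquad a_{M+1}=MH.$$

Then $G_0\le4^l$, $T\ge2L^4M$, $b_j\asymp G_j/W$ and $g_j=O(b_j)$. Each $a_i$ with $i\le M$ is at least $1+0.45/W$ times the one before. Hence

$$a_jb_j\asymp L^2,\qquad \sum_{i\le j}a_ib_j+\sum_{i\le M}a_ig_j=O(L^2W),\qquad \sum_{i\le M+1}a_i\le2MH. \tag{6}$$

*The trial orbit.* Start fuse $j$ at $r=1$, $q=q_j$. Start the first free set at $\xi/(MH)$, the second at $\zeta/(TMH)$, and the remaining variables at 1. Apply (1) with $a=a_1,\dots,a_{M+1}$, making two changes in fuse $j$:

- After each step $i<j$, replace $q$ by $\min(q,r/2)$.
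- After step $j$, at which we say that the fuse *fires*, replace $p$ by $1/(\hat b_jT)$.

In both cases $r$ is kept, and so is the relation $p+q=r$.

After fuse $j$ has fired, $p$ decreases, so

$$b_jp\le\lambda_jG_j/n=O\bigl(1/(LMH)\bigr). \tag{7}$$

By (5)–(7), the sum of $z_r$ over the first $M$ steps is $O(1/L)$. So is the sum of $z_p$ over steps $j+1,\dots,M+1$. Thus $r\approx1$ until the last step, and $p\approx1/(\hat b_jT)$ from the firing to the end. The first $M$ steps change the free variables by a factor $\approx1$. In particular the trial orbit is defined and continuous on the whole box.

We impose the following $3M+2$ equations.

(a) At step $j$, fuse $j$ has $p(1-z_p)=1/(\hat b_jT)$.

(b) Its final $p$ is $(1-q_j)/T$.

(c) Its final $q$ is $q_j/T$.

(d) The final value of the first free set is $1/T$ times the initial value of the second.

(e) The same holds with the two sets interchanged.

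**Lemma 4.** *Pair (a), …, (e) with $q_j,\hat b_j,\hat g_j,\xi,\zeta$, in that order. In each equation, the difference of the two sides has opposite signs on the two faces of the box belonging to its parameter. On the set $Z$ where all the equations hold, the trial orbit is positive and obeys (1) without changes.*

*Proof.* For (a), suppose first that $q_j=0$. Then $q$ stays 0 up to step $j$, where $p(1-z_p)\approx1$. Suppose instead that $q=r/2$ at the start, or at any time before the firing. Since $z_q<0<z_r$, this persists up to step $j$. There $z_p\asymp L^2$, so $p(1-z_p)<0$.

For (b), use that the final $Tp\approx1/\hat b_j$. For (c), (4) and (7) give $q\approx1$ and $z_q\approx\hat g_j$ at the last step. For (d), the first free set has $z_i\approx\xi$ at the last step. The second has $z_i=O(1/T)$, so the ratio of the two sides of (e) is $\approx\zeta/\xi$. In each case the signs at the ends of the parameter range are opposite.

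On $Z$, the argument for (a) shows that $q_j>0$ and that $q$ never reaches $r/2$ before the firing. Equation (a) makes the second change void as well. All variables remain positive during the first $M$ steps, and (b)–(e) give positivity after the last. Q.E.D.

**Lemma 5.** *On $Z$, at step $i\le M$,*

$$\sum\frac z{1-z}\approx T,\qquad n\,\frac{\sigma-\sigma^+}{\sigma^+}\approx\lambda_iT,$$

*and at the last step,*

$$\sum\frac1{1-z}\approx2^{-l}WT^2,\qquad \frac{n\sigma}{\sigma^+}\approx\frac{nT}{G_0}.$$

*The sums run over all $n$ variables.*

*Proof.* When a fuse fires it has $z_p<1$, so $q=O(1/L)$ by (5) and (6). Up to then $q$ increases. Hence $q=O(1/L)$ and $p\approx1$ at all times before the firing. Equations (b)–(e) now give $\hat b_j,\hat g_j,\xi,\zeta\approx1$.

After $i\le M$ steps, the terms $b_jp$ with $j>i$ sum to $\approx G_i-1$, and the terms $g_jr$ sum to $\approx 1$. The rest of the cost is $O(1/L)$, by (7). So the total cost is $\approx G_i$. The final cost is $1/T$ times the initial cost, and the fourth estimate follows.

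For the first estimate, the variable $p$ of fuse $i$ contributes $p/p^+-1\approx T$. Every other $p$, $q$ or free variable contributes $O(1)$. By (5), all the copies of the $r$'s together contribute $O(a_iG_{i-1})=O(L^2W)$. The remainder is thus $O(L^2M)=O(T/L^2)$.

For the second estimate we show that the fuses still to fire have little effect on step $i$. Consider fuse $j$ at a step $h<j$, and put $w=a_hb_jq$. By (5), $q^+\ge q(1+c_0w)$ for an absolute constant $c_0>0$. Since $q^+=O(1/L)$, we get $c_0w^2\le a_hb_jq^+=O(L)$. Therefore

$$\frac1q-\frac1{q^+}\ge\frac{c_0a_hb_j}{1+c_0w}\ge\frac{c_1a_hb_j}{\sqrt L}$$

with $c_1>0$ absolute. Sum over $i\le h<j$ and use $a_h\ge a_i$. At step $i$ this yields

$$a_ib_jq=O\bigl(\sqrt L/(j-i)\bigr). \tag{8}$$

Now $a_i(\sigma-\sigma^+)$ is the sum over the fuses of $a_ib_jp\,z_p+a_ig_jr\,z_r$, plus $O(1)$ from the free variables. The terms are as follows.

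- The term $a_ib_ip\,z_p$ of the firing fuse is $\approx a_ib_i\asymp L^2$.
- Every $z_r$ is $O(L^2/H)$, so the terms containing $z_r$ total $O(L^4W/H)=O(L)$.
- The terms containing $z_p$ with $j<i$ total $O(1)$, by (5) and (7).
- Those with $j>i$ total $O\bigl(\sum_{j>i}(a_ib_jq)^2+L^4W/H\bigr)=O(L)$, by (5) and (8).

So $\sigma-\sigma^+\approx b_i\approx\lambda_iTG_i/n$, which gives the second estimate.

For the third, $1/(1-z)$ is the ratio of the values of a variable before and after the last step. The first free set contributes $\approx2^{-l}WT^2$, and $2^{-l}WT^2\geq LMHT$. Each copy of an $r$ contributes $O(T)$, and the $q$ of fuse $j$ contributes $O(T/q_j)$.

By (5), $1/q-1/q^+=O(a_hb_j)$ at every step $h\le j$, and $q\approx1$ after step $j$. Hence $1/q_j=O(L^2W)=O(H)$. All other variables contribute $O(1)$ each, and $n\le2WT$. The remainder is therefore $O(MHT)$. Q.E.D.

*Proof of Theorem 2.* Fix $L$ large enough. By Lemma 5, the $M+1$ line search equations (3) can be written on $Z$ as

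$$\lambda_i\,\phi_i=1\quad(i\le M),\qquad \frac{WT}n\,\frac{G_0}{2^l}\,\phi_{M+1}=1, \tag{9}$$

where the $\phi_i$ are continuous on the closed set $Z$ and take values in $[0.99,1.01]$. By Tietze's theorem, extend them continuously to the box with the same bounds.

The left side of the $i$th equation is below 1 when $\lambda_i=0.9$ and above 1 when $\lambda_i=1.1$. When $T=n/(2W)$ we have $G_0\le e^{0.55l}<2^l$. When $T=n/W$ we have $G_0\ge(1+0.9/W)^{lW}>2.1^l$. So the last left side is below 1 on the first of these faces and above 1 on the second.

The Poincaré–Miranda theorem (Miranda, 1940) says that a continuous map from a box in $\mathbb R^J$ to $\mathbb R^J$ has a zero if each component has opposite signs on its own pair of opposite faces. With Lemma 4, it gives a common solution of (a)–(e) and (9). For these parameters the trial orbit is a line search orbit.

After $M+1$ steps, the variables of the first two kinds have been divided by $T$, and the two free sets have been interchanged. The interchange is a symmetry of the problem. The division leaves $z$ unchanged if $a$ is multiplied by $T$. So the cycle repeats forever, and

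$$\log(1/\rho)=\frac{\log T}{M+1}\le\frac{C_1s}{lW},$$

where $C_1$ depends only on the fixed $L$.

Choose $W$ as large as possible subject to $L^3W+2\le k$. Then $l=s$ gives (i). The choice $l=1$ gives (ii), with $n=4L^4W^2\le k^2$. A positive diagonal change of variables, which affects neither $z$ nor the index, moves the starting point to $e/n$. Q.E.D.

## 3. The Nondegenerate Case

In this section $d\ge2$, and the optimum is unique and is a nondegenerate vertex. Then $|N|=d$, $V_N=\mathbb R^N$ and $c_N>0$. Put $w_i=c_iy_i$ for $i\in N$, so that $\hat z_i=aw_i$.

The limiting step is the logistic map $w\mapsto w(1-aw)$. Related dynamics occur in affine scaling; see Castillo and Barnes (2000), and the threshold $2/3$ in Tsuchiya and Monteiro (1996).

**Theorem 3.** *For problems of this kind the following hold.*

(i) *Every infinite line search orbit has $\liminf c^Tx^{\nu+1}/c^Tx^\nu\ge n^{-4}$.*

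(ii) *There are orbits of rate exactly $1/4$ with $m/n$ arbitrarily near 1. There are orbits on simplices with rate arbitrarily near $1/3$.*

(iii) *On the triangle, $m=1$ and $n=3$, every infinite line search orbit has $c^Tx^{\nu+1}/c^Tx^\nu\to2-\sqrt3$.*

Thus the last bound of Theorem 1 is sharp in the limit $m/n\to1$.

*Proof.* (i) The vector $D^{-1}z-ac$ is orthogonal to $V$. Pair it with a fixed vector of $V$ whose $N$-part is the $i$th unit vector. By Lemma 3 this gives $z_i/y_i=ac_i+O(\sigma)$. Since $a\to\infty$, we have $z_i=aw_i(1+o(1))$.

Let $Q=\sigma\sum_N1/w_i$. We have $1/w_i^+=1/w_i+z_i/(w_i(1-z_i))$, so (2) and (3) give

$$Q^+\le(1-\theta)Q+\theta\,(nd+o(1)).$$

As $\theta$ is bounded below, eventually $Q\le n^2$, and hence $w_{\min}\ge\sigma/n^2$.

Equation (3) also gives

$$\frac{\sigma^+}{w^+_{\min}}\ge\sum_N\frac{w_i/\sigma}{w_i^+/\sigma^+}=|N|+|B|\theta+o(1). \tag{10}$$

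Thus $w_{\min}^+/w_{\max}^+\le d/(d+m\theta)+o(1)$. At the next step all $z_i<1$, so the smallest $w_i$ has $1-z_i\ge1/(n+n^{3/2})-o(1)$. Together with $w_{\min}\ge\sigma/n^2$, this proves (i).

(ii) Take $m$ equal variables of cost 0 and $d$ free variables of cost 1, so that $z=ay$ on $N$. Suppose that the map $z\mapsto Rz(1-z)$ permutes the list $z_1,\dots,z_d\in(0,1)$. Then $1-\theta=1/R$. By (3), we obtain an orbit of rate $1/R$ provided that $\sum z_i/(1-z_i)=n(R-1)$.

For $R=4$ take $z_i=\sin^2(\pi i/(2d+1))$. The sum is $\sum\tan^2(\pi i/(2d+1))=d(2d+1)$. So we may take $d$ divisible by 3 and $n=d(2d+1)/3$.

For $R>3$ and $d$ even, put half the $z_i$ at each point of the cycle of period two. The condition becomes $d(R-2)(R+1)=2n(R-1)$. For $n=d+1$ it has a root $R>3$, which tends to 3 as $d\to\infty$.

(iii) Write $2w/\sigma=(1+\omega,1-\omega)$ with $0<\omega<1$, and $2w^+/\sigma^+=(1-\omega',1+\omega')$. Put $h=2\omega/(1+\omega^2)$. Equations (1) and (3) become, respectively,

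$$\theta=\frac{\omega+\omega'}{h+\omega'},\qquad\theta=\frac{2\omega'(\omega+\omega')}{1-\omega'^2},$$

with $\omega+\omega'>0$. So $\omega'=(\sqrt{h^2+3}-h)/3$. This map of $[0,1]$ has Lipschitz constant at most $2/3$. At its fixed point $1+\omega^2=2/\sqrt3$, and there $1-\theta=2-\sqrt3$. Q.E.D.

For comparison we record the rate of the short fixed step. Here $\alpha$ is the upper value in Theorem 2 of Shub (1987).

**Lemma 6.** *For problems of this kind and $\gamma\le1/3$, every fixed step orbit has $c^Tx^{\nu+1}/c^Tx^\nu\to1-\alpha\gamma$, where $1/\alpha=\sqrt{md/n}+\gamma d/n$.*

*Proof.* Put $\mu=\sigma/(n\|\eta\|)=\sqrt{\kappa/(n(n-\kappa))}$. Karmarkar's inequality gives $\mu\le\sqrt{1-1/n}$. From (1),

$$\theta=\gamma\,\frac{\mu+1/(n\mu)}{1+\gamma\mu}\ge\frac\gamma n,\qquad \max z_i\le\frac{\gamma(1+\mu)}{1+\gamma\mu}<\frac12,$$

the last inequality holding uniformly. By Lemma 3, eventually $\gamma/(2n)\le aw_{\max}\le1/2$. The function $w(1-aw)$ is then increasing on $[0,w_{\max}]$. So $\psi=w_{\min}/w_{\max}$ satisfies

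$$\psi^+\ge\psi\Bigl(1+\frac{\gamma}{2n}(1-\psi)\Bigr)(1-o(1)).$$

Hence $\psi\to1$, $\kappa\to d$ and $\theta\to\alpha\gamma$. Q.E.D.

## 4. The Number of Steps and Its Average

Fix a polytope $P$ that contains $e/n$ and has dimension $d\ge2$. Let the cost range over the unit sphere of $V\cap e^\perp$, shifted in each case by a multiple of $e$ to make the minimum 0.

Following Shub, let $S_d(c,\varepsilon)$ and $S_s(c,\varepsilon)$ be the numbers of fixed steps and of line search steps needed to get from $e/n$ to within $\varepsilon<1$ of an optimal point. A bar denotes the average over the sphere. Recall that $\gamma\le1/3$.

**Theorem 4.** (i) *Both averages are finite. If every vertex has index at most $k$, then $\bar S_s\le(2k+o(1))\log(1/\varepsilon)$ as $\varepsilon\to0$.*

(ii) *If every vertex is nondegenerate, then as $\varepsilon\to0$,*

$$\bar S_s\le\frac{(1+o(1))\log(1/\varepsilon)}{\log(2+2\sqrt{m/n})},\qquad \bar S_d\sim\frac{\log(1/\varepsilon)}{|\log(1-\alpha\gamma)|}.$$

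*On the simplex, also $\bar S_s\ge(1-o(1))\log(1/\varepsilon)/(4\log n)$. On the triangle, $\bar S_s\sim\log(1/\varepsilon)/\log(2+\sqrt3)$.*

(iii) *For fixed small $\varepsilon$, $S_d$ is unbounded on every such $P$, and $S_s$ is unbounded on every simplex of dimension at least 3. On the triangle, $S_s$ is bounded for every $\varepsilon$.*

*Proof.* (i), (ii) Let $\Delta(c)$ be the least value of $|c^T(v-v')|$ over pairs of distinct vertices. Then $\log\Delta$ is integrable on the sphere. If $\Delta>0$, the optimum $x^*$ is unique and $c^Tx\ge\Delta\|x-x^*\|/\sqrt2$ on $P$. The decrease of $f$ bounds both counts by

$$1+\frac{4n}{3\gamma}\log\frac{\sqrt2}{\varepsilon\Delta}.$$

So the averages are finite, and the counts divided by $\log(1/\varepsilon)$ have an integrable majorant for $\varepsilon\le1/2$. The upper bounds and the formula for $\bar S_d$ now follow from Theorem 1 and Lemma 6, by Fatou's lemma and dominated convergence.

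On the simplex $z_i=ac_iy_i$ exactly, and a step stops only if the nonzero $c_iy_i$ are all equal. Take $N$ to be the support of $c$. The identity in (10) then holds with no error term, and it shows that these numbers are never all equal after a line search step. So an orbit can stop only at its first step, and this happens for a null set of costs. Theorem 3 gives the remaining claims of (ii).

(iii) Let $c^0$ be a cost whose optimal face is an edge, and suppose that its orbit is infinite. The orbit converges, so it stays at distance at least $2\varepsilon_0>0$ from one endpoint $v$ of the edge. Costs arbitrarily near $c^0$ have $v$ as their only optimum. Any finite number of iterates depends continuously on the cost near $c^0$. So the count is unbounded for $\varepsilon\le\varepsilon_0$.

Fixed step orbits are always infinite. On a simplex with $n\ge4$, the line search orbit for $c^0=(0,0,1,2,\dots,n-2)$ is infinite, by the preceding part of the proof.

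On the triangle we may rescale and permute the cost to $(1,\delta,0)$ with $0\le\delta\le1$. If $\delta$ is 0 or 1, the first step stops. Otherwise the first search line contains the ray of $(\delta,1-\delta+\delta^2,1)$, where $f\le2\log\delta+\log(32/3)$. On the other hand $x_1\le c^Tx$, so on the whole triangle

$$f(x)\ge2\log c^Tx\ge2\log\delta+2\log(x_1+x_2).$$

Hence $2\log(x_1^\nu+x_2^\nu)\le\log(32/3)-(\nu-1)/4$ for $\nu\ge1$, whatever $\delta$ is. Q.E.D.

## 5. Problems

*Problem 1.* By Theorems 1 and 3, the supremum of the line search rates over nondegenerate problems lies between $1/3$ and $1/2$. Is it $1/3$?

*Problem 2.* The costs in Theorem 2 are finely adjusted. Can the order $k\log(1/\varepsilon)$ be attained by the average $\bar S_s$?

*Problem 3.* Two parts of Shub's question are not settled here. Is $S_s$ unbounded on every polytope of dimension at least 3? Does $\bar S_s/\log(1/\varepsilon)$ have a limit on the simplices of dimension 3 and 4, and what is it?
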